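\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}[1]{\mathbf{#1}}
\newcommand{\J}{\mathcal J_\varepsilon}
\newcommand{\R}{\mathbb R}

\title{Phase-field approximation of minimal partitions with many cells: the sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Bogosel and Oudet proved that a sum of $n$ Modica--Mortola energies $\Gamma$-converges to the perimeter of a partition of a smooth hypersurface, for fixed $n$. We prove a quantitative version whose constants depend only on a lower Ricci bound, and which holds on every $\mathsf{RCD}(K,\infty)$ probability space. We then determine exactly how fast $n$ may grow as the interface width $\eps$ tends to $0$. For cells of comparable volumes on a closed $N$-manifold, the ratio of the relaxed and the true optimal costs tends to $1$ if and only if $\eps n^{1+1/N}\to0$. At the critical scale we identify the problem which is approximated instead. It is a wet foam model, in which cells may separate, overlap and change volume.
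\end{abstract}
\maketitle

\section{Introduction}

This article is about partitions $(\omega_i)_{i=1}^n$ of a space $S$ which minimize
\[ \Per(\omega_1)+\dots+\Per(\omega_n) \]
under the constraints $|\omega_i|=c_i$. A successful way of computing them, used by Oudet \cite{oudet} in Euclidean space and by Bogosel and Oudet \cite{BO} on surfaces, is to minimize
\[ F_\eps(\bo u)=\sum_{i=1}^n\int_S\Big(\eps|\nabla u_i|^2+\frac1\eps u_i^2(1-u_i)^2\Big),\qquad \sum_{i=1}^n u_i=1,\quad \int_S u_i=c_i. \]
The method is justified by \cite[Theorem 2.2]{BO}: on a smooth closed hypersurface, with $n$ and $(c_i)$ fixed, $F_\eps$ $\Gamma$-converges to $F=\frac13\sum\Per(\omega_i)$.

Results of this type go back to Modica and Mortola \cite{MM} for two phases and to Baldo \cite{baldo} for several. Bretin and Masnou \cite{BM} treat unequal surface tensions, Andrade, Conrado, Nardulli, Piccione and Resende \cite{ACNPR} study multi-well energies on closed Riemannian manifolds, and Goldman and Novaga \cite{GN} study the scalar energy on Wiener space. For two phases in a Euclidean domain, Leoni and Murray \cite{LM} find the term of order $\eps$ in the minimum. In all these works the number of phases is fixed. With three or more phases, recovery sequences are usually obtained from the density of piecewise regular partitions \cite{BCG}, which gives no uniform estimate. There are signs that the number of phases matters. Folch and Plapp \cite[Appendix C]{FP} observe that a sum of double wells makes mixtures of many phases cheap, and local minima with a constant phase are reported in \cite{BO} for $n>5$.

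We first replace the $\Gamma$-convergence theorem by two explicit inequalities (Theorem \ref{main}). Their constants do not depend on $n$, on the volumes, on the partition or on the dimension. No smoothness is needed, so the theorem of \cite{BO} extends to all $\mathsf{RCD}(K,\infty)$ probability spaces. The main step is an estimate, averaged over scales, for the region where the heat flow mixes three phases. It rests on the Gaussian inequalities of Bakry and Ledoux \cite{BL}. We combine it with a random threshold and a random order of the phases, an idea which we take from the multiway cut algorithm of C\u alinescu, Karloff and Rabani \cite{CKR}.

We then consider $n$ cells of comparable volumes on a closed manifold of dimension $N\ge2$. One might expect the relaxation to be accurate as soon as the interfaces are thinner than the cells, that is, when $\eps\ll n^{-1/N}$. This is false. We prove in Theorems \ref{subcritical} and \ref{sharp} that, as $\eps\to0$ with arbitrary $n=n(\eps)$,
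\[ \frac{\min F_\eps}{\min F}\longrightarrow1\qquad\Longleftrightarrow\qquad \eps\,n^{1+1/N}\longrightarrow0. \]
On surfaces the condition is $\eps\ll n^{-3/2}$. The same exponent governs the evaporation of a single droplet of volume $1/n$ in the scalar model \cite{BGLN,CCELM}. For partitions, however, the approximation fails at every positive value of $\eps n^{1+1/N}$, however small. Theorem \ref{critical} identifies the sharp interface energy which describes this critical regime. It is related to clusters with a liquid phase, whose dry limit for a fixed number of cells is studied by Wellington \cite{wellington}.

\section{Uniform theoretical result}

In this section $S$ is an $\mathsf{RCD}(K,\infty)$ metric measure space \cite{AGS} of measure $|S|=1$, and we may assume $K<0$. Every closed connected Riemannian manifold with $\mathrm{Ric}\ge K$ and normalized volume is an example. The constants $C$ depend only on $K$.

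We write $|\nabla v|$ for the minimal weak upper gradient and $H_t$ for the heat semigroup. The perimeter $\Per(E)$ is the infimum of $\liminf\int_S|\nabla g_j|$ over Lipschitz (equivalently, $H^1$) functions $g_j\to\chi_E$ in $L^1$. It is lower semicontinuous, invariant under complements, and satisfies
\[ \Per(E\cap E')+\Per(E\cup E')\le\Per(E)+\Per(E'),\qquad \int_\R\Per(\{g>s\})\,ds\le\int_S|\nabla g|; \]
see \cite{AD,miranda}. We set
\[ W(s)=s^2(1-s)^2,\qquad e_\eps(v)=\eps|\nabla v|^2+\frac{W(v)}\eps,\qquad \J(\bo u)=\sum_{i=1}^n\int_Se_\eps(u_i), \]
and $\|\bo u\|_1=\sum_i\|u_i\|_{L^1}$. For a family of sets $\bo E=(E_i)_{i=1}^n$ we write $\chi_{\bo E}=(\chi_{E_i})$ and $\Per(\bo E)=\sum_i\Per(E_i)$, and we call $k=\sum_i\chi_{E_i}$ its multiplicity. Given volumes $c_i$ with sum $1$, let
\[ X=\Big\{\bo u\in(L^1(S))^n:\ \sum_iu_i=1,\ \int_Su_i=c_i\Big\}. \]
We put $F_\eps=\J$ on $X\cap(H^1(S))^n$, and $F(\chi_\omega)=\frac13\Per(\omega)$ for partitions $\omega$ with $\chi_\omega\in X$. Both functionals are $+\infty$ elsewhere. Let $\zeta(s)=\int_0^s2\sqrt W$, so that $\zeta(1)=1/3$. We will use the elementary inequalities
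\begin{gather}
e_\eps(v)\ge|\nabla\zeta(v)|,\label{mm}\\
\sqrt{W(s+w)}\le\sqrt{W(s)}+(1+|w|)|w|\qquad(s\in[0,1],\ w\in\R).\label{pert}
\end{gather}

We begin with a single phase. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $I=\varphi\circ\Phi^{-1}$. For a set $E$ of finite perimeter and $0<\rho\le1$ put
\[ f=H_{\rho^2/2}\chi_E,\qquad z=\Phi^{-1}(f)\in[-\infty,+\infty]. \]
For $g:S\to[0,1]$, the two inequalities of Bakry and Ledoux which we need are
\[ |\nabla H_tg|^2\le\frac{K}{e^{2Kt}-1}I(H_tg)^2,\qquad I(H_tg)\le H_t\sqrt{I(g)^2+\frac{1-e^{-2Kt}}K|\nabla g|^2}, \]
where $g$ is measurable in the first and Lipschitz in the second. On $\mathsf{RCD}(K,\infty)$ spaces they are proved in \cite[Proposition 3.1]{DM} and \cite[Theorem 3.1]{AM}. We apply the first to $\chi_E$, and we integrate the second and let $g\to\chi_E$. This gives
\begin{equation}\label{BL}
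\rho^2|\nabla f|^2\le(1+C\rho^2)\varphi(z)^2,\qquad \frac1\rho\int_S\varphi(z)\le(1+C\rho^2)\Per(E).
\end{equation}
Let $\tilde f=H_{\rho^2/4}\chi_E$. Since $H_t$ is self-adjoint and $s(1-s)\le CI(s)$, we also have
\begin{equation}\label{L1}
\int_S|f-\chi_E|=2\int_S\tilde f(1-\tilde f)\le C\rho\Per(E).
\end{equation}

We fix a Lipschitz probability density $p$ supported in $\Phi^{-1}([0.36,0.40])$, and we set $\psi(s)=s(1-s)(1-2s)$. For $0<a<b\le1$ and $L=\log(b/a)$, the average over scales of a function $Y(\rho)$ is
\[ \langle Y\rangle=\frac1L\int_a^bY(\rho)\,\frac{d\rho}\rho. \]

\begin{lem}\label{single}
If $L\ge2$ and $b\le1/L$, then
\[ \Big|\Big\langle\frac1\rho\int_S\psi(f)\Big\rangle\Big|\le\frac CL\Per(E),\qquad \Big\langle\frac1\rho\int_Sp(z)\Big\rangle\le\Big(1+C\frac{\log L}L\Big)\Per(E). \]
\end{lem}

\emph{Proof:} Let $h\in C^2(\R)$ and $g=(\varphi h')'$ satisfy $|h|\le D$ and $|g|\le D\varphi$. We claim that
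\begin{equation}\label{claim}
\Big|\Big\langle\frac1\rho\int_Sg(z)\Big\rangle\Big|\le\frac{CD}L\Per(E).
\end{equation}
Replace first $\chi_E$ by $\delta+(1-2\delta)\chi_E$, so that $z$ is bounded. The first inequality in \eqref{BL} still holds, and says that $s:=\rho^2|\nabla z|^2\le1+C\rho^2$. Define $\Psi$ by $\Psi\circ\Phi=h\varphi$. Differentiating twice gives $(\Psi''\circ\Phi)\varphi^2=g-h\varphi$. Let $Y_h(\rho)=\rho^{-1}\int_S\Psi(f)$. Since $\partial_\rho f=\rho\Delta f$ in $L^2$, an integration by parts yields
\begin{equation}\label{ode}
\rho Y_h'=-Y_h-\rho\int_S\Psi''(f)|\nabla f|^2=-\frac1\rho\int_Sg(z)+\frac1\rho\int_S(g-h\varphi)(z)\,(1-s).
\end{equation}
For $h=1$ this reads $\rho Y_1'=-\rho^{-1}\int_S\varphi(z)(1-s)$. As $|1-s|\le1-s+C\rho^2$, it follows that
\[ L\Big\langle\frac1\rho\int_S\varphi(z)|1-s|\Big\rangle\le C\max_{[a,b]}Y_1. \]
Now integrate \eqref{ode} against $d\rho/\rho$ and use $|Y_h|\le DY_1$ and $|g-h\varphi|\le2D\varphi$. We find that the left side of \eqref{claim} is at most $CDL^{-1}\max_{[a,b]}Y_1$. The functions $I$ and $g\circ\Phi^{-1}$ are continuous on $[0,1]$, so we may let $\delta\to0$. Then \eqref{claim} follows from \eqref{BL}.

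Given a continuous $g$ with $\int_\R g=0$, we define $h$ by $h(0)=0$ and
\[ \varphi(y)h'(y)=\int_{-\infty}^yg=-\int_y^\infty g. \]
Recall that $1-\Phi(|y|)\le C\varphi(y)/(1+|y|)$. The function $g=\psi\circ\Phi$ is odd and satisfies $|g(y)|\le C\varphi(y)/(1+|y|)$. Hence $|h'(y)|\le C(1+|y|)^{-2}$, and \eqref{claim} holds with $D=C$. This is the first assertion.

Next take $\alpha=1/L$ and $g(y)=p(y)-(1+\alpha)\varphi((1+\alpha)y)$. Then $|g(y)|\le C\varphi((1+\alpha)y)$, so $|h'(y)|\le Ce^{-\alpha y^2}/(1+|y|)$, and \eqref{claim} holds with $D=C\log L$. Since $p\le g+(1+\alpha)\varphi$, the second assertion follows from \eqref{BL}. \hfill$\square$

\medskip
We now turn to several phases. The next proposition produces both recovery sequences and sharp partitions. In its second part the given sets need not cover $S$.

\begin{prop}\label{round}
There is an absolute constant $L_0$ with the following property. Let $L\ge L_0$, $b=ae^L\le1/L$ and $0<\eps\le a/L^2$. Let $\bo E$ be a family with $P=\Per(\bo E)<\infty$.
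\begin{enumerate}
\item[(i)] There is $\bo v\in H^1(S;[0,1])^n$, with at most $3\|k\|_\infty$ nonzero components at almost every point, such that
\[ \J(\bo v)\le\Big(1+C\frac{\log L}L\Big)\frac P3,\qquad\sum_i|\{v_i\ne\chi_{E_i}\}|\le CbP. \]
\item[(ii)] Suppose that the $E_i$ are disjoint, and let $E_0=S\setminus\bigcup_iE_i$. There is $\bo u\in H^1(S;[0,1])^n$ with $\sum_iu_i=1$ and
\[ \J(\bo u)\le\Big(1+C\frac{\log L}L\Big)\frac P3+C\frac{|E_0|}a,\qquad\|\bo u-\chi_{\bo E}\|_1\le C(bP+|E_0|). \]
There is also a partition $\omega=(\omega_i)_{i=1}^n$ for which the same bounds hold with $\frac13\Per(\omega)$ and $\chi_\omega$ in place of $\J(\bo u)$ and $\bo u$.
\end{enumerate}
\end{prop}

\emph{Proof:} Let $q(y)=1/(1+e^{-y})$ for $|y|\le L-1$, $q=0$ on $(-\infty,-L]$ and $q=1$ on $[L,\infty)$, with affine interpolation in between. The function $Q=q'^2+W(q)$ is supported in $[-L,L]$, and $\int Q\le\frac13+C/L$. Choose $\rho\in[a,b]$ with law $d\rho/(L\rho)$ and, independently, $\theta$ with density $p$. Let $f_i,z_i$ be associated with $E_i$ as above, and set
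\[ v_i=q\big(\rho(z_i-\theta)/\eps\big). \]
We have $\eps L/\rho\le1/L$. So, if $L_0$ is large,
\begin{equation}\label{levels}
v_i=0\ \text{ where }f_i\le1/3,\qquad v_i=1\ \text{ where }f_i\ge0.45.
\end{equation}
In particular $v_i$ is a Lipschitz function of $f_i$. Since $\sum_if_i\le\|k\|_\infty$, at most $3\|k\|_\infty$ components are nonzero at any point. By \eqref{levels} and \eqref{L1}, $|\{v_i\ne\chi_{E_i}\}|\le Cb\Per(E_i)$. By \eqref{BL}, the expectation in $\theta$ satisfies
\begin{equation}\label{density}
\mathbb E_\theta\,e_\eps(v_i)\le\frac{1+C\rho^2}\rho\int_\R p\Big(z_i-\frac{\eps y}\rho\Big)Q(y)\,dy\le\frac1\rho\Big(\frac{p(z_i)}3+\frac CL\varphi(z_i)\Big)\chi_{\{f_i>1/3\}}.
\end{equation}
In the last step we used that $p$ is Lipschitz with compact support. Lemma \ref{single} and \eqref{BL} now show that the energy bound in (i) holds in expectation. This proves (i).

For (ii) we define
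\[ u_i^+=v_i\prod_{j<i}(1-v_j)\quad(i<n),\qquad u_n^+=\prod_{j<n}(1-v_j), \]
and we define $\bo u^-$ in the same way with the order of the indices reversed. The components of $\bo u^\pm$ have sum $1$. At a point of $E_j$ where $f_j>2/3$ we have $\bo u^\pm=\chi_{\bo E}$. So \eqref{L1} gives the $L^1$ bound, for all $\rho$ and $\theta$ and both signs.

By \eqref{levels}, at most two of the $v_i$ are nonzero at any point. Let $\mathcal B=\{\max_{i\ge1}f_i\le0.45\}$. We estimate the energy in two regions, using the locality of the gradient.
\begin{enumerate}
\item Outside $\mathcal B$, some $v_j$ equals $1$. If all the others vanish, then $\bo u^\pm$ is the $j$-th basis vector and has no energy. Otherwise there is exactly one $i\ne j$ with $v_i\neq0$. In the order where $i$ precedes $j$, the only components are $v_i$ and $1-v_i$, with energy density $2e_\eps(v_i)$. In the other order we get the $j$-th basis vector. So the mean of the two densities is $e_\eps(v_i)$.
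\item In $\mathcal B$, the components which carry energy have the form $v_i$, $(1-v_i)v_j$, $(1-v_i)(1-v_j)$, or the form $v_i$, $1-v_i$. For $s,t\in[0,1]$ we have $st(1-st)\le s(1-s)+t(1-t)$. Hence $e_\eps(vv')\le2e_\eps(v)+2e_\eps(v')$ for functions with values in $[0,1]$, and both densities are at most $5\sum_ie_\eps(v_i)$.
\end{enumerate}
By \eqref{density} we have $\mathbb E_\theta\sum_ie_\eps(v_i)\le C/\rho$, because at most two terms are nonzero. If the sign is also chosen at random, we obtain
\begin{equation}\label{mean}
\mathbb E\,\J(\bo u^\pm)\le\mathbb E\,\J(\bo v)+C\big\langle|\mathcal B|/\rho\big\rangle.
\end{equation}

It remains to estimate $|\mathcal B|$. Let $f_0=H_{\rho^2/2}\chi_{E_0}$. Since $f_0+\dots+f_n=1$, Newton's identity gives
\[ \sum_{i=0}^n\psi(f_i)=6\sum_{0\le i<j<l\le n}f_if_jf_l\ge0. \]
On $\mathcal B\cap\{f_0\le0.45\}$ the left side is at least $0.55\cdot0.1$. Therefore
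\[ |\mathcal B|\le20\sum_{i=0}^n\int_S\psi(f_i)+3|E_0|. \]
As $\Per(E_0)\le P$, Lemma \ref{single} gives $\langle|\mathcal B|/\rho\rangle\le CP/L+3|E_0|/a$. With \eqref{mean}, this proves the energy bound in expectation, and so for some choice of the parameters.

Finally let $\eps\to0$ with $a$ and $L$ fixed. For almost every $(\rho,\theta)$ the sets $\{z_i=\theta\}$ are null. Then $\bo u^\pm$ converges in $L^1$ to $\chi_{\omega^\pm}$ for a partition $\omega^\pm$, and \eqref{mm} gives $\frac13\Per(\omega^\pm)\le\liminf\J(\bo u^\pm)$. Fatou's lemma provides the required partition. \hfill$\square$

\medskip
To pass from densities to disjoint sets we use two standard operations, thresholding and uncrossing.

\begin{lem}\label{sets}
\begin{enumerate}
\item[(i)] Let $\bo u\in(H^1(S))^n$ with $\sum_iu_i=1$ and $\J(\bo u)<\infty$. Let $0<\delta<1/4$ and $T_i=\{\delta<u_i<1-\delta\}$. There are $s_i\in(\delta,1-\delta)$ such that the sets $E_i=\{u_i>s_i\}$ satisfy
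\begin{gather*}
\Big(\frac13-2\delta^2\Big)\Per(E_i)\le\int_{T_i}e_\eps(u_i),\\
\int_S(1-k)^2\le\int_S\Big(\sum_i|u_i-\chi_{E_i}|\Big)^2\le\frac{n\eps}{\delta^2}\J(\bo u).
\end{gather*}
\item[(ii)] For every family $\bo E$ there are disjoint sets $E_i'\subset E_i$ with
\[ \Per(\bo E')\le\Per(\bo E),\qquad\Big|S\setminus\bigcup_iE_i'\Big|\le\int_S|1-k|,\qquad\|\chi_{\bo E}-\chi_{\bo E'}\|_1\le2\int_S|1-k|. \]
\end{enumerate}
\end{lem}

\emph{Proof:} (i) Truncate $u_i$ at the levels $\delta$ and $1-\delta$. By \eqref{mm} and the coarea inequality,
\[ \int_{T_i}e_\eps(u_i)\ge\int_\delta^{1-\delta}2s(1-s)\Per(\{u_i>s\})\,ds. \]
The weight has integral at least $\frac13-2\delta^2$, which gives $s_i$. Moreover $|u_i-\chi_{E_i}|\le\sqrt{W(u_i)}/\delta$ everywhere. The second line follows by the Cauchy--Schwarz inequality.

(ii) Submodularity, applied to $E_i$ and $S\setminus E_j$, shows that replacing $(E_i,E_j)$ by $(E_i\setminus E_j,E_j\setminus E_i)$ does not increase the total perimeter. Do this successively for all pairs. The resulting sets are disjoint, and nothing changes on $\{k\le1\}$. To conclude, note that $|1-k|\ge1$ on $\{k\ne1\}$ and $k\le2|1-k|$ on $\{k\ge2\}$. \hfill$\square$

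\medskip
This brings us to the uniform version of \cite[Theorem 2.2]{BO}. For small $x>0$ let
\[ \eta(x)=\frac{\log|\log x|}{|\log x|}. \]

\begin{thm}\label{main}
There are $x_0>0$ and $C$, depending only on $K$, such that the following holds for all $n\ge2$ and $\eps>0$.
\begin{enumerate}
\item[(a)] Let $\omega$ be a partition of $S$ with $x:=\eps(1+\Per(\omega))\le x_0$. Then there is $\bo u\in(H^1(S))^n$ with $\sum_iu_i=1$, $\int_Su_i=|\omega_i|$ and
\[ \J(\bo u)\le(1+C\eta(x))\,\tfrac13\Per(\omega),\qquad\|\bo u-\chi_\omega\|_1\le Cx^{3/4}. \]
\item[(b)] Let $\bo u\in(H^1(S))^n$ with $\sum_iu_i=1$ and $x:=n\eps(1+\J(\bo u))\le x_0$. Then there is a partition $\omega$ with
\[ \tfrac13\Per(\omega)\le(1+C\eta(x))\,\J(\bo u),\qquad\|\bo u-\chi_\omega\|_1\le Cx^{1/3}. \]
\end{enumerate}
In particular, for fixed $n$ and $(c_i)$, $F_\eps$ $\Gamma$-converges to $F$ in $(L^1(S))^n$ on every $\mathsf{RCD}(K,\infty)$ probability space.
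\end{thm}

\emph{Proof:} In both parts we take $L=|\log x|/8$, so that $(\log L)/L\le C\eta(x)$.

(a) Let $P=\Per(\omega)$, $a=\eps x^{-1/8}$ and $b=\eps x^{-1/4}$. Then $b(1+P)=x^{3/4}$, and Proposition \ref{round}(ii) applies to $\bo E=\omega$ if $x_0$ is small. Let $\tilde{\bo u}$ be the function it provides. The constants $w_i=|\omega_i|-\int_S\tilde u_i$ satisfy $\sum_iw_i=0$, $|w_i|\le1$ and $\sum_i|w_i|\le CbP$. So $\bo u=\tilde{\bo u}+\bo w$ satisfies both constraints and the $L^1$ bound. By \eqref{pert} and Minkowski's inequality,
\[ \J(\bo u)^{1/2}\le\J(\tilde{\bo u})^{1/2}+CbP\eps^{-1/2}\le\J(\tilde{\bo u})^{1/2}+Cx^{1/4}P^{1/2}. \]
This gives the energy bound.

(b) Apply Lemma \ref{sets}(i) with $\delta=1/L$, and then Lemma \ref{sets}(ii). Since $k$ is an integer, $|1-k|\le(1-k)^2$. We obtain disjoint sets $E_i'$, with uncovered part $E_0'$, such that
\[ \tfrac13\Per(\bo E')\le(1+CL^{-2})\J(\bo u),\qquad|E_0'|\le L^2n\eps\J(\bo u),\qquad\|\bo u-\chi_{\bo E'}\|_1\le CLx^{1/2}. \]
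Let $\omega$ be the partition given by Proposition \ref{round}(ii) for $\bo E'$, with $a=n\eps x^{-1/8}$ and $b=n\eps x^{-1/4}$. We have $|E_0'|/a\le L^2x^{1/8}\J(\bo u)$ and $b\Per(\bo E')+|E_0'|\le Cx^{3/4}$. Both bounds follow.

For fixed $n$, part (a) is the $\Gamma$-$\limsup$ inequality. The $\Gamma$-$\liminf$ inequality follows from (b), since the perimeter is lower semicontinuous and $X$ is closed. \hfill$\square$

\begin{rem}
Some assumption on $S$ is necessary. Let $S$ consist of three segments glued at an endpoint $o$, with the length measure, and let the $\omega_i$ be these segments. Then $F(\chi_\omega)=1$. If $\bo u^\eps\to\chi_\omega$ and $y_i=\zeta(u_i^\eps(o))$, then \eqref{mm} gives $\int_Se_\eps(u_i^\eps)\ge|\frac13-y_i|+2|y_i|-o(1)$. One of the values $u_i^\eps(o)$ is at least $1/3$. Hence $\liminf F_\eps(\bo u^\eps)\ge1+\zeta(1/3)>F(\chi_\omega)$.
\end{rem}

\section{The optimal cost - closed manifolds}

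From now on $S$ is a smooth closed connected Riemannian manifold of dimension $N\ge2$, scaled to have volume $1$. We fix $A\ge1$, and we consider any $n\ge2$ and any volumes with
\[ A^{-1}\le nc_i\le A. \]
Constants may now depend on $S$ and $A$. We write
\[ \lambda=\eps n^{1+1/N},\qquad m_\eps=\min F_\eps,\qquad m_0=\min F. \]
Both minima exist by the direct method. The partition in Theorem \ref{main}(b) has only approximately the right volumes, so we need to correct them at a cost which is controlled for all $n$.

\begin{lem}\label{volumes}
Let $\omega$ be a partition and $d=\sum_i\big||\omega_i|-c_i\big|$. There is a partition $\omega'$ with $|\omega_i'|=c_i$, $\|\chi_\omega-\chi_{\omega'}\|_1\le d$ and
\[ \Per(\omega')\le\Per(\omega)+Cn^{1/N}d^{1-1/N}. \]
\end{lem}

\emph{Proof:} Let $Z$ be a cell, identified with its set of points of density $1$, and let $0<\delta\le|Z|$. We first find a set $U$ of finite perimeter with
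\begin{equation}\label{piece}
|Z\cap U|=\delta,\qquad\mathcal H^{N-1}(Z\cap\partial U)\le C\delta^{1-1/N}.
\end{equation}
Let $r=r_0\delta^{1/N}$, where $2r_0$ is less than the injectivity radius, and let $(y_j)$ be a maximal $r$-separated set. For $s\in(r,2r)$ the sets $U_j=B(y_j,s)\setminus\bigcup_{l<j}B(y_l,s)$ partition $S$. The balls $B(y_j,2r)$ have bounded overlap. So the coarea formula gives an $s$ with
\[ \sum_j\mathcal H^{N-1}(Z\cap\partial U_j)\le C\sum_l\mathcal H^{N-1}(Z\cap\partial B(y_l,s))\le C|Z|/r. \]
Order the sets with $|Z\cap U_j|>0$ by increasing ratio $\mathcal H^{N-1}(Z\cap\partial U_j)/|Z\cap U_j|$. Take the longest initial segment whose union meets $Z$ in volume at most $\delta$. Its boundaries inside $Z$ have total measure at most $C\delta/r$. If necessary, complete the volume with $U_j\cap B(y_j,s')$, where $U_j$ is the next set and $s'\le s$. This adds at most $Cr^{N-1}$ to the boundary, and \eqref{piece} follows.

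By \cite[Theorem 16.3]{maggi},
\[ \Per(Z\cap U)+\Per(Z\setminus U)\le\Per(Z)+2\mathcal H^{N-1}(Z\cap\partial U). \]
So we can transfer the volume $\delta$ from $Z$ to any other cell at cost $C\delta^{1-1/N}$. We transfer volume from cells which are too large to cells which are too small, each time until one of the two has the right volume. There are at most $n$ transfers, of total volume $d/2$. H\"older's inequality gives the result. \hfill$\square$

\medskip
We apply the lemma to the partition $(S,\emptyset,\dots,\emptyset)$, and the isoperimetric inequality to each cell of a minimizer. This gives
\begin{equation}\label{order}
C^{-1}n^{1/N}\le m_0\le Cn^{1/N}.
\end{equation}

\begin{thm}\label{subcritical}
There is $\lambda_0=\lambda_0(S,A)>0$ such that, whenever $\lambda\le\lambda_0$,
\[ \Big|\frac{m_\eps}{m_0}-1\Big|\le C\eta(\lambda). \]
Moreover, for each minimizer $\bo u$ of $F_\eps$ there is a partition $\omega$ with $|\omega_i|=c_i$, $\|\bo u-\chi_\omega\|_1\le C\lambda^{1/3}$ and $F(\chi_\omega)\le(1+C\eta(\lambda))m_0$.
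\end{thm}

\emph{Proof:} By \eqref{order}, Theorem \ref{main}(a) applies to a minimal partition with $x\le C\lambda$. It gives $m_\eps\le(1+C\eta(\lambda))m_0$. Hence Theorem \ref{main}(b) applies to $\bo u$, again with $x\le C\lambda$. We correct the resulting partition by Lemma \ref{volumes}, with $d\le C\lambda^{1/3}$. We obtain $\omega$ with the right volumes, with $\|\bo u-\chi_\omega\|_1\le C\lambda^{1/3}$, and with
\[ m_0\le F(\chi_\omega)\le(1+C\eta(\lambda))m_\eps+Cn^{1/N}\lambda^{1/6}. \]
By \eqref{order}, the last term is at most $C\eta(\lambda)m_0$. \hfill$\square$

\section{Refined analysis in the critical case}

The constant densities $u_i=c_i$ belong to $X$. Using them as a competitor gives
\begin{equation}\label{constants}
m_\eps\le\frac1\eps\sum_ic_i^2\le\frac A{n\eps}\le\frac C\lambda m_0.
\end{equation}
So the approximation fails when $\lambda$ is large. We now describe what happens for $\lambda$ of order $1$, and deduce that it fails for every positive $\lambda$.

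Let $\Var(g)=\int_Sg^2-(\int_Sg)^2$. For an arbitrary family $\bo E$, whose sets may overlap and need not cover $S$, define
\[ G_\eps(\bo E)=\frac13\sum_{i=1}^n\Per(E_i)+\frac1{n\eps}\Var\Big(\sum_{i=1}^n\chi_{E_i}\Big)+\frac1\eps\sum_{i=1}^n(|E_i|-c_i)^2. \]
This equals $F$ on partitions with the prescribed volumes. The two penalties come from the inequality
\begin{equation}\label{variance}
\sum_i\int_Sw_i^2\ge\frac1n\Var\Big(\sum_iw_i\Big)+\sum_i\Big(\int_Sw_i\Big)^2,
\end{equation}
which is an equality when the functions $w_i$ differ from each other by constants. Note that $1/(n\eps)=n^{1/N}/\lambda$. We first show that high multiplicities can be removed.

\begin{lem}\label{truncate}
There is $\tau=\tau(S)>0$ with the following property. Suppose that $\Per(\bo E)\le C_0n^{1/N}$, $\int_Sk^2\le C_0$ and $\max_i|E_i|\le\tau$. For every integer $M\ge M_0(S,C_0)$ there are a set $V$ and a family $\bo E'$, of multiplicity $k'$, such that
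\begin{gather*}
|E_i'|=|E_i|,\qquad k'\le M^2,\qquad|1-k'|\le|1-k|+\chi_V,\\
|V|+\|\chi_{\bo E}-\chi_{\bo E'}\|_1\le\frac CM,\qquad\Per(\bo E')\le\Per(\bo E)+\frac{Cn^{1/N}}{\log M}.
\end{gather*}
Here $C$ depends on $S$ and $C_0$.
\end{lem}

\emph{Proof:} By the coarea formula, $\sum_j\Per(\{k\ge j\})\le\Per(\bo E)$. So there is an integer $j\in[M,M^2]$ such that $Z=\{k\ge j\}$ satisfies $j\Per(Z)\le\Per(\bo E)/\log M$. At a point of the reduced boundary of $Z$, fewer than $j$ of the sets $E_i$ have density $1$. Hence \cite[Theorem 16.3]{maggi} gives
\[ \sum_i\Per(E_i\setminus Z)\le\Per(\bo E)+j\Per(Z). \]
The lost volumes $\beta_i=|E_i\cap Z|$ have sum $\int_Zk\le C_0/M$.

To restore them, take $r_i=C\beta_i^{1/N}$ so that every ball of radius $r_i$ has volume at least $2\beta_i$. In order of decreasing $\beta_i>0$, choose a ball of radius $r_i$ which is disjoint from the previous ones and of which $E_i$ occupies at most half. The first condition excludes a set of centres of measure at most $C/M$. By Fubini's theorem, the second excludes a set of measure at most $C(S)\tau$. So the choice is possible.

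Shrink each ball to a concentric ball $B_i$ such that $V_i=B_i\setminus(E_i\setminus Z)$ has volume $\beta_i$, and let $B_i=V_i=\emptyset$ if $\beta_i=0$. Set $E_i'=(E_i\setminus Z)\cup B_i$ and $V=\bigcup_iV_i$. Then $k'=k\chi_{S\setminus Z}+\chi_V$ and
\[ \sum_i\Per(B_i)\le C\sum_i\beta_i^{1-1/N}\le Cn^{1/N}M^{-1/2}. \]
All the assertions follow. \hfill$\square$

\begin{thm}\label{critical}
Consider a sequence of parameters with $n\to\infty$ and with $\lambda$ in a compact subset of $(0,\infty)$.
\begin{enumerate}
\item[(i)] For any sequence $\bo u$ with $F_\eps(\bo u)=O(n^{1/N})$ there are families $\bo E$ with $G_\eps(\bo E)\le F_\eps(\bo u)+o(n^{1/N})$.
\item[(ii)] For any sequence $\bo E$ with $G_\eps(\bo E)=O(n^{1/N})$ there are $\bo u\in X$ with $F_\eps(\bo u)\le G_\eps(\bo E)+o(n^{1/N})$.
\end{enumerate}
In both cases one can arrange that $\sum_i|E_i\triangle\{u_i>1/2\}|\to0$. In particular $m_\eps=\inf G_\eps+o(n^{1/N})$.
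\end{thm}

\emph{Proof:} Throughout, $\eps n^{1/N}$ is comparable to $1/n$.

(i) Fix $\delta$, and take $E_i$ and $T_i$ from Lemma \ref{sets}(i). We have $\sum_i|T_i|=O(1/n)$ and $E_i\triangle\{u_i>1/2\}\subset T_i$. Set $w_i=(u_i-\chi_{E_i})\chi_{S\setminus T_i}$ and $\sigma=\sum_iw_i$. Outside $T_i$ we have $W(u_i)\ge(1-\delta)^2w_i^2$. Therefore
\begin{equation}\label{split}
\frac13\Per(\bo E)+\frac1\eps\sum_i\int_Sw_i^2\le(1+C\delta)F_\eps(\bo u).
\end{equation}
In particular $\sum_i\int_Sw_i^2=O(1/n)$ and $\|\sigma\|_{L^2}=O(1)$. Since $\big|c_i-|E_i|-\int_Sw_i\big|\le|T_i|$, we get
\[ \sum_i(|E_i|-c_i)^2=\sum_i\Big(\int_Sw_i\Big)^2+o(1/n),\qquad\int_S(1-k)=\int_S\sigma+o(1). \]
Thus $\max_i|E_i|\to0$, and $\int_Sk^2=O(1)$ by Lemma \ref{sets}(i). For a fixed large $M$, let $\bo E'$ be given by Lemma \ref{truncate}. Outside $T=\bigcup_iT_i$ we have $1-k=\sigma$, so
\[ \|1-k'\|_{L^2}\le\|\sigma\|_{L^2}+|V|^{1/2}+M^2|T|^{1/2}. \]
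As $\int_Sk'=\int_Sk$, this gives $\Var(k')\le\Var(\sigma)+C_\delta M^{-1/2}+o(1)$. By \eqref{variance} and \eqref{split},
\[ G_\eps(\bo E')\le(1+C\delta)F_\eps(\bo u)+\Big(\frac{C_\delta}{\log M}+o(1)\Big)n^{1/N}. \]
Also $\sum_i|E_i'\triangle\{u_i>1/2\}|\le C_\delta/M+o(1)$. We let $M\to\infty$, then $\delta\to0$, and take a diagonal sequence.

(ii) The bound on $G_\eps$ gives $\Var(k)=O(1)$ and $\sum_i(|E_i|-c_i)^2=O(1/n)$. Hence $\int_Sk^2=O(1)$ and $\max_i|E_i|\to0$. So Lemma \ref{truncate} applies, and it increases $G_\eps$ by at most $Cn^{1/N}/\log M$. By a diagonal argument we may therefore assume that $k\le M^2$ for a fixed $M$.

Fix $L\ge L_0$ and take $\bo v$ from Proposition \ref{round}(i), with $a=\eps L^2$. Let now $T_i=\{v_i\ne\chi_{E_i}\}$ and $\sigma=\sum_iv_i$. Then $\sum_i|T_i|=O(1/n)$ and $0\le\sigma\le3M^2$. Define
\[ w_i=c_i-\int_Sv_i+\frac1n\Big(\int_S\sigma-\sigma\Big),\qquad\bo u=\bo v+\bo w. \]
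Then $\bo u\in X$, and $\beta:=\max_i\|w_i\|_\infty=O(n^{-1/2})$. In particular $E_i\triangle\{u_i>1/2\}\subset T_i$ for large $n$. The equality case of \eqref{variance} gives
\[ \sum_i\int_Sw_i^2=\frac1n\Var(k)+\sum_i(|E_i|-c_i)^2+o(1/n). \]
Since $W(v_i)=0$ outside $T_i$, inequality \eqref{pert} gives
\[ W(u_i)\le W(v_i)+(1+\beta)^2w_i^2+\beta\chi_{T_i}. \]
At most $3M^2$ of the $v_i$ are nonzero at each point, so
\[ \eps\sum_i\int_S|\nabla w_i|^2=\frac\eps n\int_S|\nabla\sigma|^2\le\frac{3M^2}n\J(\bo v). \]
We add these estimates, using the Cauchy--Schwarz inequality for the mixed gradient terms. The result is
\[ F_\eps(\bo u)\le G_\eps(\bo E)+\Big(C\frac{\log L}L+o(1)\Big)n^{1/N}. \]
A diagonal argument in $L$ finishes the proof. The assertion about $m_\eps$ follows from (i) and (ii), because $\inf G_\eps\le m_0=O(n^{1/N})$. \hfill$\square$

\medskip
It remains to show that $G_\eps$ always does better than $F$ by a fixed proportion. If it did not, the cells would be close to sets of bounded mean curvature. Such sets have no triple junctions, and we will see that a tiling by small cells cannot avoid these.

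\begin{thm}\label{sharp}
For every $\lambda_1>0$ there are $\gamma>0$ and $n_1$, depending on $S$, $A$ and $\lambda_1$, such that
\[ m_\eps\le(1-\gamma)m_0\qquad\text{whenever }\lambda\ge\lambda_1\text{ and }n\ge n_1. \]
Consequently, along any sequence of parameters with $\eps\to0$, we have $m_\eps/m_0\to1$ if and only if $\eps n^{1+1/N}\to0$.
\end{thm}

\emph{Proof:} If $\eps\to0$ and $\lambda\ge\lambda_1$, then $n\to\infty$. So the second assertion follows from the first and from Theorem \ref{subcritical}. Suppose that the first fails. Then there is a sequence with $n\to\infty$, $\lambda\ge\lambda_1$ and $\liminf m_\eps/m_0\ge1$. By \eqref{constants}, $\lambda$ is bounded.

Let $\omega$ minimize $F$, and let $\Lambda=3+3(1+3A)/\lambda_1$. For each $i$ let $E_i$ minimize
\[ E\mapsto\Per(E)+\Lambda n^{1/N}|E\triangle\omega_i|, \]
and set $d=\sum_i|E_i\triangle\omega_i|$. Then $\int_S|1-k|\le d$. Comparison with $\omega_i$ and with $\emptyset$ gives
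\[ \Per(\bo E)\le\Per(\omega)-\Lambda n^{1/N}d,\qquad|E_i|\le2c_i. \]
Let $\bo E'$ be the disjoint family of Lemma \ref{sets}(ii). Then $\Var(k')\le d$. The numbers $\big||E_i'|-c_i\big|$ are at most $A/n$, and their sum is at most $3d$. Hence
\[ G_\eps(\bo E')\le m_0-\frac\Lambda3n^{1/N}d+\frac{(1+3A)d}{n\eps}\le m_0-n^{1/N}d. \]
By Theorem \ref{critical}(ii) and \eqref{order}, our assumption forces $d\to0$.

Multiply all distances by $n^{1/N}$. In the new metric $|E_i|\le2A$, and each $E_i$ is a $\Lambda$-minimizer:
\[ \Per(E_i)\le\Per(E)+\Lambda|E\triangle E_i|\qquad\text{for all }E. \]
We use three standard facts about local $\Lambda$-minimizers in $\R^N$; see \cite[Chapters 21, 26 and 28]{maggi}.
\begin{enumerate}
\item A $\Lambda$-minimizer has volume at least $v_0=v_0(N,\Lambda)>0$ in every unit ball centred in the support of its characteristic function.
\item A sequence of $\Lambda$-minimizers has a subsequence which converges in $L^1_{\rm loc}$ to a $\Lambda$-minimizer.
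\item The boundary of a $\Lambda$-minimizer is a $C^1$ hypersurface outside a singular set, which is empty if $N\le7$ and has dimension at most $N-8$ otherwise.
\end{enumerate}
The comparison arguments which prove (1) and (2) also apply to metrics converging smoothly to the Euclidean one, as the dilated metrics do in normal coordinates.

Fix $R>6A/v_0$. Since $d\to0$, Fubini's theorem gives balls $B_{R+2}$ in the dilated manifolds on which $\int|1-k|\to0$. By (1), only a bounded number of the sets $E_i$ meet the concentric ball $B_{R+1}$ in positive measure. By (2), we obtain in the limit a finite partition of the Euclidean ball $B_{R+1}$ into $\Lambda$-minimizers, each of volume at most $2A$. Let $Z_i$ be the supports of their characteristic functions. These relatively closed sets cover $B_{R+1}$.

By (3) the singular sets are $\mathcal H^{N-2}$-null. Projecting them on $\R^{N-2}$, we find a closed two-dimensional square $\Sigma\subset B_R$ of side $R$ which avoids them. At each point of $\Sigma\cap Z_i$ the $i$-th set has density at least $1/2$. So no point of $\Sigma$ belongs to three of the $Z_i$.

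Call two points of $\Sigma\cap Z_i$ equivalent if they are joined by a finite chain in $\Sigma\cap Z_i$ with steps of length at most $1$. There are finitely many classes, and they are closed. A chain between points at distance $\ell$ contains at least $\ell/3$ points at mutual distance at least $2$. By (1), it follows that $\ell v_0/3\le2A$. So every class has diameter less than $R$.

Thus the classes form a finite closed cover of $\Sigma$ in which no set meets two opposite sides and no point belongs to three sets. Lebesgue's covering theorem \cite[Chapter IV]{HW} states that no such cover of a square exists. This contradiction ends the proof. \hfill$\square$

\begin{rem}
By Theorem \ref{main}(a), the upper bound $m_\eps\le(1+o(1))m_0$ holds in the whole range $\eps\ll n^{-1/N}$. It is the lower bound which fails beyond the threshold. The factor $n$ in the definition of $x$ in Theorem \ref{main}(b) cannot be replaced by any $o(n)$, since the proof of Theorem \ref{subcritical} would then contradict Theorem \ref{sharp}.
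\end{rem}

\section{Conclusions}

The $\Gamma$-convergence theorem of \cite{BO} holds in a quantitative form which requires only a lower Ricci bound. For $n$ comparable cells on a closed $N$-manifold, the relaxed problem gives the right asymptotic cost exactly when $\eps n^{1+1/N}\to0$. When this quantity is of order $1$, the partition and volume constraints act on the cells only through the finite penalties in $G_\eps$. When it is large, constant densities cost less than any partition.

On a surface with mesh size comparable to $\eps$, as in \cite{BO}, the condition corresponds to many more than $n^3$ vertices, while merely resolving the cells would suggest many more than $n$. The threshold is sharp, but we do not claim that the modulus $\eta$ is. Finding the best rate in Theorem \ref{subcritical}, uniformly in $n$, remains open.

\begin{thebibliography}{99}
\bibitem{AD} L. Ambrosio and S. Di Marino. Equivalent definitions of BV space and of total variation on metric measure spaces. \emph{J. Funct. Anal.}, 266, 2014.
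\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e. Metric measure spaces with Riemannian Ricci curvature bounded from below. \emph{Duke Math. J.}, 163, 2014.
\bibitem{AM} L. Ambrosio and A. Mondino. Gaussian-type isoperimetric inequalities in $\mathsf{RCD}(K,\infty)$ probability spaces for positive $K$. \emph{Rend. Lincei Mat. Appl.}, 27, 2016. arXiv:1605.02852.
\bibitem{ACNPR} J. H. Andrade, J. Conrado, S. Nardulli, P. Piccione and R. Resende. Multiplicity of solutions to the multiphasic Allen--Cahn--Hilliard system with a small volume constraint on closed parallelizable manifolds. \emph{J. Funct. Anal.}, 286, 2024.
\bibitem{BL} D. Bakry and M. Ledoux. L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.}, 123, 1996.
\bibitem{baldo} S. Baldo. Minimal interface criterion for phase transitions in mixtures of Cahn--Hilliard fluids. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7, 1990.
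\bibitem{BGLN} G. Bellettini, M. S. Gelli, S. Luckhaus and M. Novaga. Deterministic equivalent for the Allen--Cahn energy of a scaling law in the Ising model. \emph{Calc. Var. Partial Differential Equations}, 26, 2006.
\bibitem{BO} B. Bogosel and \'E. Oudet. Partitions of minimal length on manifolds. arXiv:1606.02873, 2016.
\bibitem{BCG} A. Braides, S. Conti and A. Garroni. Density of polyhedral partitions. \emph{Calc. Var. Partial Differential Equations}, 56, 2017.
\bibitem{BM} E. Bretin and S. Masnou. A new phase field model for inhomogeneous minimal partitions, and applications to droplets dynamics. \emph{Interfaces Free Bound.}, 19, 2017.
\bibitem{CKR} G. C\u alinescu, H. Karloff and Y. Rabani. An improved approximation algorithm for multiway cut. \emph{J. Comput. System Sci.}, 60, 2000.
\bibitem{CCELM} E. A. Carlen, M. C. Carvalho, R. Esposito, J. L. Lebowitz and R. Marra. Droplet minimizers for the Cahn--Hilliard free energy functional. \emph{J. Geom. Anal.}, 16, 2006.
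\bibitem{DM} N. De Ponti and A. Mondino. Sharp Cheeger--Buser type inequalities in $\mathsf{RCD}(K,\infty)$ spaces. \emph{J. Geom. Anal.}, 31, 2021. arXiv:1902.03835.
\bibitem{FP} R. Folch and M. Plapp. Quantitative phase-field modeling of two-phase solidification. arXiv:cond-mat/0502267, 2005.
\bibitem{GN} M. Goldman and M. Novaga. Approximation and relaxation of perimeter in the Wiener space. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 29, 2012.
\bibitem{HW} W. Hurewicz and H. Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.
\bibitem{LM} G. Leoni and R. Murray. Second-order $\Gamma$-limit for the Cahn--Hilliard functional. \emph{Arch. Ration. Mech. Anal.}, 219, 2016.
\bibitem{maggi} F. Maggi. \emph{Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press, 2012.
\bibitem{miranda} M. Miranda Jr. Functions of bounded variation on ``good'' metric spaces. \emph{J. Math. Pures Appl.}, 82, 2003.
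\bibitem{MM} L. Modica and S. Mortola. Un esempio di $\Gamma^-$-convergenza. \emph{Boll. Un. Mat. Ital. B (5)}, 14, 1977.
\bibitem{oudet} \'E. Oudet. Approximation of partitions of least perimeter by $\Gamma$-convergence: around Kelvin's conjecture. \emph{Exp. Math.}, 20, 2011.
\bibitem{wellington} J. Wellington. Isoperimetric clusters with a liquid phase. arXiv:2609.32145, 2026.
\end{thebibliography}
\end{document}
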